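\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\flow}{\mathsf{flow}}
\newcommand{\uflow}{\mathsf{uflow}}
\newcommand{\RCO}{\textsc{Replica Counting}\xspace}
\newcommand{\CLOSEST}{\textit{Closest}\xspace}
\newcommand{\UPWARDS}{\textit{Upwards}\xspace}
\newcommand{\MULTIPLE}{\textit{Multiple}\xspace}

\title{Replica Counting in Homogeneous Tree Networks:\\
A Short Proof for the Multiple Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the placement of a minimum number of replicas in a tree
network, when all servers have the same capacity, a client may split its
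requests among its ancestors, and there are no QoS or bandwidth constraints.
Benoit, Rehn and Robert showed that this problem is polynomial, by means of a
three-pass algorithm and a long exchange argument. We give a short,
self-contained proof based on a single rule: from the bottom up, each node
fills itself with requests from its subtree, taking the unserved ones first and
then those of the least loaded servers. A direct induction shows that, for
every $k$, the $k$ most loaded servers process as many requests as any $k$
servers could. The same idea proves that the placement chosen by the original
algorithm is optimal.

\medskip\noindent
\textbf{Keywords:} replica placement, tree networks, multiple servers, greedy
algorithms.
\end{abstract}

\section{Introduction}
\label{sec.intro}

We study a placement problem on a fixed distribution tree. The leaves are
clients, each with a known number of requests to a database. An internal node
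that receives a replica of the database becomes a server, and can then process
a limited number of the requests issued below it. The goal is to serve every
request with as few replicas as possible.

Benoit, Rehn and Robert~\cite{BRR06} showed that the difficulty of this problem
depends on the access policy. Suppose that the servers are identical and that
their capacity is the only constraint. If each client must choose one server
among its ancestors (the \UPWARDS policy), the problem is NP-complete. If it
may divide its requests among several ancestors (the \MULTIPLE policy), the
problem is polynomial. The latter result, Theorem~1 of~\cite{BRR06}, is the
main theorem of that paper. Its proof transforms an arbitrary optimal solution
into a saturated one, and then into a canonical one that coincides with the
output of a three-pass algorithm. It uses five notions of flow, four lemmas and
two propositions.

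The objective of this paper is to prove the same theorem more simply. We use a
one-pass algorithm, and we require more of its output: for \emph{every} $k$,
the $k$ most loaded servers must process as many requests as any $k$ servers
could. This stronger property passes from the children of a node to the node
itself in a few lines. No flows or canonical solutions are needed, and the
proof relies on no outside result.

Section~\ref{sec.model} fixes the notations. Section~\ref{sec.complexity}
contains the algorithm, an example and the whole proof.
Section~\ref{sec.extensions} gives three by-products, on which that proof does
not depend: a faster implementation, a generalization to capacities that do not
decrease towards the root, and a short analysis of the original algorithm.
Earlier work is discussed in Section~\ref{sec.related}, and
Section~\ref{sec.conclusion} concludes.

\section{Framework}
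\label{sec.model}

\subsection{Definitions and notations}

Let $T$ be a tree with root $r$. Its leaves form the set $\CC$ of
\emph{clients}, and its internal vertices form the set $\NN$ of \emph{nodes}.
We let $s=|\CC|+|\NN|$. Client $i$ issues $r_i$ requests, and every node has
capacity $W>0$. These numbers are integers, written in binary.

We write $T_v$ for the subtree rooted at $v$. For a node $v$, we write $F_v$
for the forest obtained by deleting $v$ from $T_v$. Thus $F_v$ consists of the
subtrees of the children of $v$, and has the same clients as $T_v$.

Let $F$ be a subtree, or a union of disjoint subtrees. An \emph{assignment} in
$F$ gives some of the requests issued in $F$ to nodes of $F$, so that each of
these requests goes to an ancestor of its client, and no node receives more
than $W$ requests. The other requests are \emph{unserved}. The \emph{load} of a
node is the number of requests that it receives, and a \emph{server} is a node
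of positive load.

\subsection{Problem instance}

A \emph{solution} is an assignment in $T$ that serves all requests. The \RCO
problem with the \MULTIPLE policy is to find a solution with the fewest
servers, or to report that there is no solution.

It helps to look at the problem from the other side. For $k\ge 0$, let
$\opt(F,k)$ be the largest number of requests served by an assignment in $F$
with at most $k$ servers. In any assignment in $F$, any $k$ nodes serve at most
$\opt(F,k)$ requests. We call the assignment \emph{dominant} if
\begin{center}
for every $k\ge0$, some set of at most $k$ nodes serves $\opt(F,k)$ requests in
it.
\end{center}
Equivalently, its $k$ most loaded servers do so for every $k$. Here and below,
when we ask for $k$ items of a list that has fewer, we mean the whole list.

\section{Complexity result}
\label{sec.complexity}

\begin{theorem}[Benoit, Rehn and Robert~\cite{BRR06}]
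\label{th.main}
With identical servers, and without QoS or bandwidth constraints, \RCO with the
\MULTIPLE policy is solvable in polynomial time.
\end{theorem}

We describe the algorithm, run it on an example, and then prove the theorem.

\subsection{Algorithm}
\label{sec.algo}

Initially all requests are unserved. Each node has one turn, which comes after
the turns of all the nodes below it.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Turn of node $v$.}
Node $v$ takes requests issued in $T_v$, until it holds $W$ of them or all of
them, in the following order:
\begin{enumerate}
\item the unserved requests;
\item the requests held by the servers of $F_v$, from the least loaded server
to the most loaded, emptying each one before going on to the next.
\end{enumerate}
}}
\end{center}

Ties are broken arbitrarily. Since $v$ is an ancestor of every client of $T_v$,
we have a valid assignment at all times. After the turn of the root, replicas
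are placed on the nodes whose load is still positive. If some request is
unserved, the algorithm reports that there is no solution.

\subsection{Example}

Let $W=10$. The root $n_1$ has three children: a client with $8$ requests and
two nodes $n_2$ and $n_3$. The children of $n_2$ are $n_4$, $n_5$ and $n_6$.
Each of $n_3,n_4,n_5,n_6$ has a single child, a client with $3,8,7,4$ requests
respectively. The loads evolve as follows.

\begin{center}
\begin{tabular}{|l|cccccc|c|}
\hline
After the turn of & $n_1$ & $n_2$ & $n_3$ & $n_4$ & $n_5$ & $n_6$ & unserved\\
\hline
$n_3,n_4,n_5,n_6$ & 0 & 0 & 3 & 8 & 7 & 4 & 8\\
$n_2$ & 0 & 10 & 3 & 8 & 1 & 0 & 8\\
$n_1$ & 10 & 10 & 2 & 8 & 0 & 0 & 0\\
\hline
\end{tabular}
\end{center}

Four replicas are used. Dominance of the last row means that one, two and three
servers can process at most $10$, $20$ and $28$ of the $30$ requests.

\subsection{Proof of optimality}
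\label{sec.proof}

\begin{lemma}
\label{lem.union}
A union of dominant assignments in disjoint subtrees is dominant.
\end{lemma}

\begin{proof}
Consider any competing assignment with at most $k$ servers, say $k_j$ in the
$j$-th subtree. In that subtree, at most $k_j$ nodes of the dominant assignment
serve at least as many requests as the competitor does there. Altogether this
makes at most $k$ nodes.
\end{proof}

\begin{lemma}
\label{lem.turn}
If the assignment in $F_v$ is dominant before the turn of $v$, then the
assignment in $T_v$ is dominant after it.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$. We have
\begin{equation}
\label{eq.bound}
\opt(T_v,k)\le W+\opt(F_v,k-1).
\end{equation}
Indeed, from a nonempty assignment with at most $k$ servers, remove $v$ if it
is a server, and any one server otherwise. At most $W$ requests are lost, and
at most $k-1$ servers remain, all in $F_v$.

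Let $B$ consist of the last $k-1$ servers in the order used by $v$. They are
the most loaded ones, so they serve $\opt(F_v,k-1)$ requests before the turn.
We claim that $B\cup\{v\}$ serves at least $\opt(T_v,k)$ requests after the
turn. This is clear if it serves every request of $T_v$. Otherwise, $v$ has
left behind a request that it would have taken before any request of $B$. Hence
$v$ is full and $B$ is untouched. Together they serve $W+\opt(F_v,k-1)$
requests, and~\eqref{eq.bound} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}]
In a subtree reduced to a client, the empty assignment is dominant. By the two
lemmas and induction up the tree, the final assignment in $T$ is dominant.
Therefore, if there is a solution with $k$ servers, then at most $k$ nodes
serve all the requests in the final assignment, and every other node has
load~$0$. So the algorithm returns an optimal solution whenever a solution
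exists. When none exists, it necessarily leaves a request unserved and reports
this.

For the running time, store how many requests of each client are held by each
node, and let $v$ take requests in batches, one batch per source (a client with
unserved requests, or a server). Each batch either empties its source for good
or ends a turn, so there are at most $2s$ batches. Looking for the next source
and moving a batch cost $O(s)$ operations. The total is $O(s^2)$ operations on
integers of polynomial length.
\end{proof}

\section{Extensions}
\label{sec.extensions}

In this section, $D_v$ is the number of requests issued in $T_v$.

\subsection{With a faster implementation}

It is enough to compute the loads, because an assignment can be recovered from
them.

\begin{lemma}
\label{lem.loads}
Let $(\ell_v)_{v\in\NN}$ be integers in $[0,W]$ such that
$\sum_{u\in T_v\cap\NN}\ell_u\le D_v$ for every node $v$. Then an assignment
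with these loads exists, and can be found in $O(s)$ operations.
\end{lemma}

\begin{proof}
From the bottom up, let each node $v$ take $\ell_v$ unserved requests of $T_v$.
There are $D_v-\sum_{u\in F_v\cap\NN}\ell_u\ge\ell_v$ of them. Keep the
unserved requests of a subtree in a linked list of pairs (client, amount),
obtained by concatenating the lists of the children. Each step either deletes a
pair or finishes a node.
\end{proof}

\begin{proposition}
The problem of Theorem~\ref{th.main} can be solved in $O(s\log s)$ arithmetic
operations.
\end{proposition}

\begin{proof}
Run the algorithm of Section~\ref{sec.algo}, recording only the load of each
server. For each subtree, keep the unserved requests in a list as above, and
the servers in a leftist heap keyed by load. Such heaps support insertion,
extraction of the minimum and merging in $O(\log s)$ time
\cite[Chapter~3]{Tarjan83}. We need one merge per edge, at most one insertion
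per turn, and at most two heap operations per batch, hence $O(s)$ heap
operations. The final loads are those of an assignment, so
Lemma~\ref{lem.loads} applies to them.
\end{proof}

\subsection{With capacities that do not decrease towards the root}

Suppose that each node $v$ has its own capacity $W_v$, with $W_u\le W_v$
whenever $u$ is below $v$, and that we still minimize the \emph{number} of
servers. Let $v$ take up to $W_v$ requests in its turn. Removing a server of
$T_v$ loses at most $W_v$ requests, so~\eqref{eq.bound} holds with $W_v$ in
place of $W$. With this substitution the proof of Section~\ref{sec.proof} is
unchanged, and the algorithm remains optimal.

\subsection{With the original algorithm}

We return to identical capacities. Theorem~\ref{th.main} does not mention a
particular algorithm, but the proof in~\cite{BRR06} also shows that the
placement computed there is optimal. We now recover this fact.

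The placement is chosen by the first two passes of that algorithm; the third
only distributes the requests. The two passes select nodes one at a time. We
give each selected node a \emph{gain}, and we let $\flow_v$ be $D_v$ minus the
gains of the nodes selected so far in $T_v$. The \emph{useful flow} $\uflow_v$
is the minimum flow on the path from $v$ to the root, both ends included.

\begin{description}
\item[Pass 1 --] Visit the nodes from the bottom up. Select $v$, with gain $W$,
if $\flow_v\ge W$.
\item[Pass 2 --] While some unselected node has positive useful flow, select an
unselected node of maximum useful flow, with this value as its gain.
\end{description}

(The shortcut of~\cite{BRR06} that adds the root after Pass~1 is one step of
Pass~2.) Flows never increase and stay nonnegative, and after Pass~1 every
unselected node has flow less than $W$. So the successive gains are at most $W$
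and nonincreasing, and by Lemma~\ref{lem.loads} they are the loads of an
assignment.

\begin{proposition}
However ties are broken, this assignment is dominant. In particular, if a
solution exists, the selected nodes are the servers of an optimal solution.
\end{proposition}

\begin{proof}
We use induction on the height of $T$, a single client being trivial. Let $G$
be the sum of the first $k$ gains. We must show that $G\ge\opt(T,k)$, so we may
assume that $G<kW$ and $G<D_r$. The first inequality implies that Pass~1 makes
fewer than $k$ selections. The second says that $\flow_r$ is still positive
after the first $k$ selections. It follows that $r$ is selected in Pass~1:
otherwise, as $\uflow_r=\flow_r$, the first step of Pass~2 would bring
$\flow_r$ to $0$.

The two passes can also be run on the forest $F_r$, with useful flows
$\uflow'_v$ measured up to the roots of that forest. Pass~1 is the same apart
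from $r$, and $\uflow_v=\min(\flow_r,\uflow'_v)$. At each step of Pass~2 among
the first $k$ selections, the gain is less than $\flow_r$, so
$\uflow_v=\uflow'_v$ for all unselected $v$. Hence these selections, with $r$
omitted, begin a run on $F_r$. If there are fewer than $k$ selections in all,
this run is already complete, because the run on $T$ stopped with $\flow_r>0$.
Otherwise, complete it in any way. In both cases its $k-1$ largest gains sum to
$G-W$.

A complete run on $F_r$ induces a complete run on each of its trees. By
induction and Lemma~\ref{lem.union}, $G-W=\opt(F_r,k-1)$,
and~\eqref{eq.bound} gives $G\ge\opt(T,k)$.
\end{proof}

\section{Related work}
\label{sec.related}

The problem and Theorem~\ref{th.main} are taken from Benoit, Rehn and
Robert~\cite{BRR06}; see also the journal version~\cite{BRR08}. Theirs is the
only published proof that we know of. Two of its observations are close to our
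ingredients. A server can be filled with requests taken from other servers
\cite[Lemma~1]{BRR06}, and a replica can be moved to a free ancestor
\cite[Proposition~2]{BRR06}, which is the idea behind~\eqref{eq.bound}. What we
add is the rule of taking from the least loaded servers first, together with
the dominance invariant that it preserves.

Tabulating an optimum for each subtree and each number of servers is a standard
technique; Adamczyk et al.~\cite{Adamczyk18}, for instance, use such a table,
with a further index for the demand, for capacitated $k$-median on trees. One
could also compute $\opt(T_v,k)$ in this way, by optimizing over the divisions
of $k$ among the children, and then tracing back a placement and an assignment.
Dominance removes the table, the optimization and the trace-back, since one
assignment realizes all the entries at once. In that language, the sorted loads
are the increments of the concave sequence $k\mapsto\opt(T_v,k)$, and
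Lemma~\ref{lem.union} is the folklore fact that concave sequences are
$(\max,+)$-convolved by merging their increments.

For the \CLOSEST policy, in which a request stops at the first server that it
meets, polynomial algorithms were given by Cidon et al.~\cite{Cidon02} and Liu
et al.~\cite{Liu06}. Cohen and Kaplan~\cite{CohenKaplan02} give optimal and
distributed algorithms for the trade-off between the maximum load and the
number of serving nodes in a distribution tree; we have consulted only the
abstract of their paper. For the \MULTIPLE policy, distance constraints make
the problem NP-hard, but Benoit, Larchev\^eque and Renaud-Goud~\cite{BLR12}
solve it on binary trees when no client exceeds the server capacity. Minimizing
power consumption instead of the number of servers is
NP-complete~\cite{Aupy14}.

\section{Conclusion}
\label{sec.conclusion}

We have given a short proof that \RCO with the \MULTIPLE policy is polynomial
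for identical servers, without QoS or bandwidth constraints. It consists of one
greedy rule and one invariant. The algorithm can be implemented in $O(s\log s)$
operations, and its output also tells how to serve the most requests with any
given number of replicas.

The argument needs a node to be able to take over the work of any server below
it. This fails under QoS or bandwidth constraints, and for arbitrary
capacities, so we make no claim about those variants.

\end{document}
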